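\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ESE}{\mathcal{E}_{\rm SE}}
\newcommand{\LC}{\mathcal{C}_{\rm LC}}
\newcommand{\SI}{\mathcal{C}_{\rm SI}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Dn}{\mathsf{D}}
\allowdisplaybreaks

\begin{document}

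\title{Minimax Score Estimation for Log-Concave and\\ Spectrally Independent Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without assumptions on the target, learning the concrete scores of a discrete diffusion model on $[S]^d$ takes exponentially many samples in $d$. We study two nonparametric assumptions that underlie much of the modern theory of sampling: discrete log-concavity and spectral independence.

For log-concave (Lorentzian) distributions on $\{0,1\}^d$, which include determinantal processes and uniform matroid bases, we determine the logarithm of the sample complexity up to polylogarithmic factors. For uniform diffusion with early stopping time $\delta$ and aggregated score-entropy loss $\epsilon\ge1/d$, it is $\widetilde\Theta(\min\{d,1/\delta,d/\epsilon\})$. In particular, the minimax KL risk from $n\le e^{cd}$ samples is $\widetilde\Theta(d/\log n)$. For $\kappa$-spectrally independent distributions on $[S]^d$, we show that $\exp(\widetilde O(\delta^{-\kappa}))$ samples suffice under both uniform and masking diffusion. At fixed $\delta$ this is quasi-polynomial, and we prove that polynomially many samples are not enough. All upper bounds are attained by polynomial regression. They follow from a low-degree approximation theorem for conditional expectations, in which the degree depends on neither the dimension nor the vocabulary size.
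\end{abstract}

\section{Introduction}

A discrete diffusion model corrupts a sequence of $d$ tokens with a Markov chain and learns to undo the corruption \cite{CBD22}. The reverse chain is specified by the \emph{concrete scores} $p_t(y)/p_t(x)$ of the noised laws, and these are commonly fitted with the score-entropy loss \cite{LME24}. The loss accumulated over all noise levels bounds the KL error of the sampler, apart from initialization and discretization terms. Its minimax value therefore measures how much data the method needs.

Cho and Wu \cite{CW26} showed that for an arbitrary target this value is essentially $|\mathcal X|/n$, where $|\mathcal X|\ge S^d$ is the number of states. Such a rate is informative only when there are more samples than states, and they asked how structure in the target changes it. Subsequent answers assume a small support \cite{BFSD26,YC26}, or a model with few parameters such as a Markov random field of bounded order \cite{KD26}.

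In continuous density estimation, a standard alternative to a parametric model is a shape constraint, above all log-concavity \cite{KS16,KDR19}. Log-concavity has a discrete counterpart \cite{ALOV19,BH20}, a form of negative dependence shared by determinantal processes, random spanning trees and uniform bases of any matroid. A closely related condition, \emph{spectral independence} \cite{ALO20}, applies to arbitrary vocabularies and covers many high-temperature models. These conditions are known to make sampling easy when the distribution is given. We ask whether they make it easy to learn. Both classes allow full support, interactions of every order, and exponentially many free parameters.

Our contributions are the following.
\begin{itemize}
\item[--] \emph{Concrete scores have low degree.} If a fraction $\tau$ of the tokens of a $\kappa$-spectrally independent distribution is masked, then the conditional expectation of every bounded function is within $\gamma$ in $L^2$ of a polynomial of degree $O_\kappa(\tau^{-\kappa}\log^3(1/\gamma))$. We assume no interaction graph, no lower bound on marginals and no bound on neighboring density ratios.
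\item[--] \emph{Sample complexity far below the number of states.} On both classes, polynomial regression attains KL error $\eta$ per token with polynomially many samples, for each fixed $\eta$ and $S$. With a fixed early stopping time it attains \emph{total} loss $\epsilon$ with quasi-polynomially many samples (under uniform diffusion in the log-concave case). For spectral independence, we show that quasi-polynomial growth is necessary, and that under masking the exponent $\kappa$ cannot be replaced by any number below $\lceil\kappa\rceil-1$.
\item[--] \emph{The minimax rate under discrete log-concavity.} We construct log-concave distributions that carry an arbitrary function of exponentially many hyperplanes at constant amplitude. They give a matching lower bound at every noise level. The minimax KL risk is $\widetilde\Theta(d/\log n)$, and small constant error in total variation requires $e^{\Omega(d)}$ samples.
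\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the loss and the two classes. Section~\ref{sec:main} states the results and relates them to earlier work, and Section~\ref{sec:discussion} lists what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notation}

We write $[S]=\{1,\dots,S\}$ and assume $S\ge2$. The letters $c,C$ denote positive numerical constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\log(Sd/\epsilon)$ and $\log(Sd)$, and constants depending on $\kappa$. For a function $f$ on a finite set $W$, $\avg_W f$ is its uniform average.

\section{Preliminaries on discrete diffusion models}
\label{sec:prelim}

\subsection{Forward processes and the aggregated loss}

The forward chain starts from the target $p_0$ on $[S]^d$ and updates each token independently at rate one. In \emph{uniform} diffusion the token is redrawn uniformly from $[S]$. In \emph{masking} diffusion it is replaced by an absorbing mask symbol. Let $Q$ be the rate matrix and $p_t$ the law at time $t$. The score-entropy loss of an estimate $s_t(y,x)$ of $p_t(y)/p_t(x)$ is
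\[
\mathcal L_{\rm SE}(s_t,p_t)=\sum_{x\ne y}Q(y,x)\Big(p_t(x)s_t(y,x)-p_t(y)+p_t(y)\log\frac{p_t(y)}{p_t(x)s_t(y,x)}\Big).
\]
For an early stopping time $\delta\ge0$, we use the continuous-time form of the aggregated loss in \cite{CW26}, and its minimax risk over a class $\mathcal C$:
\[
\ESE=\int_\delta^\infty\mathcal L_{\rm SE}(s_t,p_t)\,dt,\qquad
\mathcal R_n(\mathcal C,\delta)=\inf_s\sup_{p_0\in\mathcal C}\E[\ESE].
\]
The infimum is over estimators based on $n$ independent samples from $p_0$. Let $n^*(\mathcal C,\delta,\epsilon)$ be the least $n$ with $\mathcal R_n(\mathcal C,\delta)\le\epsilon$.

Suppose that the forward chain is started at time $\delta$ from a law $q_\delta$ with $\KL(p_\delta\|q_\delta)<\infty$, and that $s_t(y,x)=q_t(y)/q_t(x)$. We call these the scores \emph{induced} by $q_\delta$. Differentiation gives the standard identity $\mathcal L_{\rm SE}(s_t,p_t)=-\frac{d}{dt}\KL(p_t\|q_t)$. Also $\KL(p_t\|q_t)\to0$ by convexity, since every token is eventually updated. Hence for induced scores
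\begin{equation}\label{eq:KL}
\ESE=\KL(p_\delta\,\|\,q_\delta).
\end{equation}

\subsection{Log-concavity and spectral independence}
\label{sec:classes}

A homogeneous polynomial with nonnegative coefficients is \emph{Lorentzian} if it and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant.

\begin{defn}[{\cite[Section 4.5]{BH20}}]
The class $\LC$ of \emph{log-concave} distributions consists of those $p$ on $\{0,1\}^d$ for which $\sum_xp(x)z_0^{d-|x|}\prod_iz_i^{x_i}$ is Lorentzian, where $|x|=\sum_ix_i$.
\end{defn}

This class contains all strongly Rayleigh measures, hence all determinantal processes with Hermitian kernels, and the uniform laws on the bases and on the independent sets of a matroid. We use three facts from \cite[Theorems 2.25 and 2.30, Corollary 2.32, Proposition 3.1]{BH20}.
\begin{itemize}
\item[(L1)] A polynomial $\sum_{|A|=k}\omega(A)\prod_{i\in A}z_i$ with all $\omega(A)>0$ is Lorentzian if, for each $Z$ of size $k-2$, the matrix with zero diagonal and off-diagonal entries $\omega(Z\cup\{i,j\})$, $i,j\notin Z$, has at most one positive eigenvalue.
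\item[(L2)] Products of Lorentzian polynomials are Lorentzian.
\item[(L3)] Replacing each power $z_0^a$, $a\le d$, by the average of the squarefree monomials of degree $a$ in $d$ new variables preserves the Lorentzian property.
\end{itemize}

\begin{defn}[\cite{ALO20,CGSV21,FGYZ21}]
For $\kappa\ge1$, the class $\SI(\kappa)$ of \emph{$\kappa$-spectrally independent} distributions consists of those $p$ on $[S]^d$ for which
\[
\Var\Big(\sum_if_i(x_i)\Big)\le\kappa\sum_i\Var\big(f_i(x_i)\big)
\]
holds for all $f_1,\dots,f_d$, conditionally on any feasible values of any set of tokens.
\end{defn}

Examples include the hard-core model in the interior of the uniqueness region and colorings with sufficiently many colors \cite{ALO20,CGSV21,FGYZ21}. The class is closed under taking marginals, so any number of hidden variables is allowed.

We treat both classes through random sets. A distribution $\mu$ of \emph{rank} $k$ is the law of a random $k$-subset $X$ of a finite set $E$. A \emph{face} is a set $Z$ with $\P(Z\subseteq X)>0$, and its \emph{link} $\mu_Z$ is the law of $X\setminus Z$ given $Z\subseteq X$. The condition we need, which is inherited by links, is
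\begin{equation}\label{eq:SI}
\Var_{\mu_Z}\Big(\sum_{e\in X}a_e\Big)\le\kappa\,\E_{\mu_Z}\sum_{e\in X}a_e^2\qquad\text{for all faces $Z$ and all }a\in\R^E.
\end{equation}
Let $e_1,\dots,e_k$ be a uniformly random ordering of $X$, and put $Y_j=\{e_1,\dots,e_j\}$.

For $p_0\in\SI(\kappa)$, encode $x$ as $X=\{(i,x_i):i\in[d]\}$. Then \eqref{eq:SI} is immediate. For $p_0\in\LC$, encode $x$ as $\{i:x_i=1\}$ together with a uniformly random $(d-|x|)$-subset of $d$ dummy elements. By (L3), the generating polynomial of each link is log-concave. The Hessian of its logarithm at the all-ones vector is $\Cov(\one_X)-\mathrm{diag}(\E\one_X)$, so \eqref{eq:SI} holds with $\kappa=1$. In both cases the rank is $d$ and $|E|=Sd$, with $S=2$ for $\LC$.

Deleting each element of $X$ independently with probability $\delta'$ gives a set distributed as $Y_J$, with $J\sim\Bin(d,1-\delta')$ independent of the rest. For a suitable $\delta'$, a known random map $K$ turns $Y_J$ into a sample from $p_\delta$:
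\begin{enumerate}
\item[(i)] For $\SI(\kappa)$, take $\delta'=1-e^{-\delta}$. Fill the missing positions with masks or with uniform tokens, according to the diffusion.
\item[(ii)] For $\LC$ and uniform diffusion, take $\delta'=\tanh(\delta/2)$. Discard the dummies and change each zero to a one with probability $(1-e^{-\delta})/2$.
\item[(iii)] For $\LC$ and masking diffusion, take $\delta'=0$. Discard the dummies and run the forward chain for time $\delta$.
\end{enumerate}
We define $K$ arbitrarily on sets that cannot arise from an encoding.

\section{Main results}
\label{sec:main}

\subsection{Concrete scores have low degree}

Let $\Pi_r$ be the span of the functions $Y\mapsto\one\{I\subseteq Y\}$ with $|I|\le r$, that is, the polynomials of degree at most $r$.

\begin{thm}\label{thm:degree}
Let $\mu$ have rank $k$ and satisfy \eqref{eq:SI}. Let $|F|\le1$ and $g(Y)=\E[F(X)\mid Y\subseteq X]$. For integers $0\le j<k$ and $\ell\ge1$,
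\[
\min_{P\in\Pi_r}\E\big[(g(Y_j)-P(Y_j))^2\big]\le4^{1-\ell}\qquad\text{whenever}\qquad r\ge8\ell^3\Big(\frac{32k}{k-j}\Big)^{\kappa}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{proof:degree}.
\end{proof}

Write $g_e(Y)=\P(e\in X\mid Y\subseteq X)$. Under masking diffusion on $[S]^d$, the score for revealing token $a$ at position $i$ is $g_{(i,a)}(Y)/(e^t-1)$, where $Y$ is the set of visible position--token pairs \cite{Ou25}. Theorem~\ref{thm:degree} thus applies directly to these scores.

The proof has a local and a global part. Locally, $g$ is very close to a polynomial of degree $\ell$ in a small random fraction of the visible elements, with coefficients that depend on the others. Averaging over the choice of these elements expresses $g$, up to a small error, as a smoothed function of controlled norm. Smoothing contracts all high degrees, and this gives the global statement.

\subsection{Upper bound on the aggregated score-entropy loss}

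The estimator learns to predict the next element of the random ordering by least squares.

\begin{algorithm}[ht]
\caption{Low-degree regression}\label{alg}
\begin{algorithmic}
\State \textbf{Parameters:} $\tau\in(0,1]$ and an integer $\ell\ge1$. Set $r=\min\{d,\lceil8\ell^3(32/\tau)^\kappa\rceil\}$.
\State Encode each sample as a set $X$ and order it at random.
\For{$j=0,\dots,d-1$}
\If{$d-j\ge\tau d$}
\State For each $e\in E$, regress $\one\{e\in X\}$ on $Y_j$ over $\Pi_r$, and clip to $[0,1]$ to get $\hat g_{j,e}$
\State Set $\hat m_j(e\mid Y)\propto\hat g_{j,e}(Y)+2^{-\ell}$ for $e\notin Y$
\Else
\State Let $\hat m_j(\cdot\mid Y)$ be uniform on $E\setminus Y$
\EndIf
\EndFor
\State Let $\hat Y_j$ grow from $\emptyset$ according to $\hat m_0,\hat m_1,\dots$, and let $q_\delta$ be the law of $K(\hat Y_J)$
\State \Return the scores induced by $q_\delta$
\end{algorithmic}
\end{algorithm}

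\begin{thm}\label{thm:upper}
Let $\delta\in[0,1]$, $\epsilon\in(0,d]$ and $L=\log(eSd/\epsilon)$. Consider $\SI(\kappa)$ with either diffusion, or $\LC$ with uniform diffusion and $\kappa=1$. With suitable $\tau$ and $\ell$, Algorithm~\ref{alg} satisfies $\E[\ESE]\le\epsilon$ for every target in the class, provided
\[
\log n\ge C\,L^3\log(Sd)\,\Big(C\min\Big\{\frac1\delta,\frac{dL}{\epsilon}\Big\}\Big)^{\kappa}.
\]
For $\LC$ with masking diffusion, the same holds with the minimum replaced by $dL/\epsilon$.
\end{thm}
\begin{proof}
See Appendix~\ref{proof:upper}.
\end{proof}

At fixed $\delta>0$ and $\kappa$, total loss $\epsilon$ costs $(Sd)^{O(L^3)}$ samples. At $\delta=0$ and $\epsilon=\eta d$, the quantity $L=\log(eS/\eta)$ does not depend on $d$, so the cost is polynomial in $d$.

\begin{rem}\label{rem:compute}
Fitting the model and sampling from $q_\delta$ take polynomially many arithmetic operations in $n$. For masking diffusion on $\SI(\kappa)$, the guarantee also holds for the explicit scores $(\hat g_{|Y|,e}(Y)+2^{-\ell})/(e^t-1)$, with numerator $1/S$ on the levels that are not fitted. In the other cases we make no claim about the cost of evaluating the induced scores, which sampling does not require.
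\end{rem}

\begin{rem}
The population version of Algorithm~\ref{alg}, with minimum-norm coefficients, depends only on the marginals of $p_0$ of order $2r$. The same proof applies to it. By \eqref{eq:KL} and Pinsker's inequality, two targets in the class that share these marginals satisfy $\TV(p_\delta,p'_\delta)\le\sqrt{2\epsilon}$.
\end{rem}

\subsection{Minimax lower bounds}

Our first lower bound matches Theorem~\ref{thm:upper} on the log-concave class.

\begin{thm}\label{thm:lowerLC}
There is a numerical constant $k_0$ such that the following holds for both diffusions. If an integer $k$ satisfies $k_0\le k\le d/2$, $k\delta\le2^{-13}$ and $n\le2^{k/20}$, then
\[
\mathcal R_n(\LC,\delta)\ge2^{-23}\,d/k .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{proof:lowerLC}.
\end{proof}

The obvious hard family perturbs the weights of all $k$-subsets of $[2k]$ independently. The matrices in (L1) then acquire random fluctuations of norm $\sqrt k$ times the amplitude. This limits the amplitude to $k^{-1/2}$ and would give only $d/k^2$. We instead attach the perturbations to the hyperplanes of a binary linear code. They then enter every matrix in (L1) as a negative semidefinite term, so their amplitude can be constant.

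\begin{cor}\label{cor:rate}
Let $M=\min\{d,1/\delta,d/\epsilon\}$. For uniform diffusion, if $\epsilon\ge1/d$ and $M\ge C$, then
\[
cM\le\log n^*(\LC,\delta,\epsilon)\le CM\log^5d .
\]
For both diffusions and $16\le n\le e^{cd}$,
\[
\frac{c\,d}{\log n}\le\mathcal R_n(\LC,0)\le\frac{C\,d\,\log d\,(\log\log n)^4}{\log n}.
\]
\end{cor}
\begin{proof}
For the lower bounds, use Theorem~\ref{thm:lowerLC} with $k=\lfloor cM\rfloor$ and with $k=\max\{k_0,\lceil20\log_2n\rceil\}$, respectively. The upper bounds follow from Theorem~\ref{thm:upper}, except in two cases covered by \eqref{eq:KL}. If $M=d$, use the add-one estimator, whose KL risk is at most $2^d/n$. If the second upper bound exceeds $d$, use the uniform distribution.
\end{proof}

The second pair of bounds also holds for the minimax KL risk of estimating $p_0$. Indeed, our estimator is a distribution, and our lower bound is a bound on the Bayes KL risk.

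The next theorem concerns spectral independence.

\begin{thm}\label{thm:lowerSI}
Let $\kappa>1$ and $\delta\le1/2$. For masking diffusion let $b$ be any integer with $1\le b<\kappa$, and for uniform diffusion let $b=1$. Put $\alpha=(\kappa-b)/(\kappa+b)$. For integers $1\le r\le m$ and $n\le\binom mr/20$,
\[
\mathcal R_n(\SI(\kappa),\delta)\ge\frac{\alpha^2}{100}\Big\lfloor\frac{d}{b(m+1)}\Big\rfloor\exp\big(-2(r+1)\delta^b\big).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{proof:lowerSI}.
\end{proof}

For fixed $\kappa$, $\epsilon$ and $\delta>0$, the choice $m=\lfloor\sqrt d\rfloor$, $r=\lfloor\delta^{-b}(\log d)/8\rfloor$ gives $\log n^*\ge c\,\delta^{-b}\log^2d$ for large $d$. Thus, for fixed $S$, the sample complexity lies between $\exp(\Omega(\log^2d))$ and $\exp(O(\log^4d))$.

The choice $r=\lfloor\min\{\delta^{-b},d/(3b)\}\rfloor$, $m=2r$ gives $n^*>2^r/20$ for $\epsilon\le c\alpha^2$. Under masking, the power $\delta^{-\kappa}$ in Theorem~\ref{thm:upper} is therefore sharp as $\kappa$ decreases to any positive integer.

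\subsection{Comparison with recent work}

\paragraph{Concrete score estimation.}
The bounds of \cite{CW26} apply to our classes but need exponentially many samples. So do the support-based bounds of \cite{BFSD26,YC26}, since both classes contain the uniform distribution. Kumar and Deb \cite{KD26} obtain a rate of order $1/n$ for Markov random fields of fixed order with bounded flip ratios, at any temperature. Wakasugi and Suzuki \cite{WS25} remove the dependence on the number of states under a spectral smoothness assumption. These settings differ from ours. We allow all interaction orders and derive the approximability of the score from a dependence condition.

\paragraph{Shape constraints and polynomial regression.}
Minimax rates for log-concave densities on $\R^d$ are studied in \cite{KS16,KDR19}. The high-dimensional costs of learning a density on $\R^d$ and learning its score are compared in \cite{LDS26}. Determinantal processes have been learned as a parametric family \cite{UBMR17}. We know of no earlier minimax rates for the full Lorentzian or spectrally independent classes. Polynomial regression of scores was used for Gaussian mixtures in \cite{CKS24,GKL24}.

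\paragraph{Techniques.}
Lemma~\ref{lem:contract} is the local-to-global argument of \cite{KO20,ALOV19,AL20}. Iterated Poincar\'e inequalities are standard in higher-order concentration \cite{AW15}. Lemma~\ref{lem:diff} is a finite-difference version of the classical duality between cumulants and Appell polynomials, which has also been combined with Poincar\'e inequalities for log-concave measures on $\R^d$. The unperturbed weights in Appendix~\ref{proof:lowerLC} are random-cluster weights, whose log-concavity is known \cite{ALOV19,BH20}. To our knowledge, Theorem~\ref{thm:degree} and the hyperplane perturbation are new.

\section{Discussion}
\label{sec:discussion}

For unstructured targets, early stopping enters the upper bound of \cite{CW26} only through logarithms. Under log-concavity or spectral independence it governs the sample complexity, which rises from at most quasi-polynomial to exponential as $\delta$ decreases to zero. Almost all of the statistical difficulty lies in the last few tokens to be revealed.

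Several gaps remain. Our bounds on $\log n^*$ differ by polylogarithmic factors. For $\SI(\kappa)$ at $\delta=0$, we do not determine the power of $d/\epsilon$, which lies between $1$ and $\kappa$. For $\LC$ under masking, we do not quantify the benefit of early stopping. Finally, our hard distributions are weighted. They leave open whether uniform matroid bases, or strongly Rayleigh measures, can be learned in total variation from $e^{o(d)}$ samples.

\appendix
\section{Proof of theoretical results}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:degree}}
\label{proof:degree}

The lemmas in this section hold for every $\mu$ of rank $k$ satisfying \eqref{eq:SI}, and so may be applied to links. Let $H_j$ be the $L^2$ space of the law of $Y_j$, which we call level $j$. Norms and orthogonality always refer to the level of the function in question. Define $\Up:H_j\to H_{j+1}$ and its adjoint $\Dn$ by
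\[
\Up f(Y)=\frac1{j+1}\sum_{e\in Y}f(Y\setminus\{e\}),\qquad \Dn f(Y)=\E[f(Y_{j+1})\mid Y_j=Y].
\]
For $|I|\le j$, the operator $\Up$ multiplies $\one\{I\subseteq\cdot\}$ by $1-|I|/(j+1)$. Hence $\Pi_r=H_j$ at levels $j\le r$, and $\Pi_r=\Up^{j-r}H_r$ at levels $j\ge r$. Moreover, $\Dn$ preserves orthogonality to $\Pi_r$. Throughout, $B=4^{\kappa-1}$.

\subsubsection*{Step I: The operators $\Up$ and $\Dn$}

Consider a link of rank $m\ge2$, with ordered elements $e_1,e_2,\dots$, and a function $a$ with $\E a(e_1)=0$. By \eqref{eq:SI},
\[
0\le m\,\E a(e_1)^2+m(m-1)\,\E[a(e_1)a(e_2)]\le\kappa m\,\E a(e_1)^2 .
\]
So the correlation of $a(e_1)$ and $a(e_2)$ lies in $[-\frac1{m-1},\frac{\kappa-1}{m-1}]$.

For $f\in H_j$ with $1\le j<k$, expanding the square gives
\[
\|f\|^2-\|\Up f\|^2=\frac j{j+1}\E\big[f(Y_j)^2-f(Y_j)f(Y_{j-1}\cup\{e_{j+1}\})\big].
\]
Condition on $Y_{j-1}$, whose link has rank $k-j+1$, and use $\E\Var(f(Y_j)\mid Y_{j-1})=\|f\|^2-\|\Dn f\|^2$. This yields
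\begin{align}
\|f\|^2-\|\Up f\|^2&\ge\frac j{j+1}\Big(1-\frac{\kappa-1}{k-j}\Big)\big(\|f\|^2-\|\Dn f\|^2\big),\label{eq:low}\\
\|f\|^2-\|\Up f\|^2&\le\frac j{j+1}\Big(1+\frac1{k-j}\Big)\big(\|f\|^2-\|\Dn f\|^2\big).\label{eq:up}
\end{align}
The first inequality shows that high degrees contract. The second shows that low degrees do not contract too much.

\begin{lem}\label{lem:contract}
Let $1\le j\le k-2\kappa$, and let $h\in H_j$ be orthogonal to $\Pi_r$. Then
\[
\|\Dn h\|^2\le\Big(1-\frac{r+1}j\Big(\frac{k-j}{2k}\Big)^{\kappa-1}\Big)\|h\|^2.
\]
\end{lem}
\begin{proof}
Let $\beta_j=\prod_{i=1}^{j-1}(1-\frac{\kappa-1}{k-i})$. We prove $\|\Dn h\|^2\le(1-(r+1)\beta_j/j)\|h\|^2$ by induction on $j$. If $j\le r$ then $h=0$, and if $j=r+1$ then $\Dn h=0$.

For the inductive step, take $h\in H_{j+1}$ orthogonal to $\Pi_r$, and let $f=\Dn h$. The induction hypothesis and \eqref{eq:low} give $\|\Up f\|^2\le(1-(r+1)\beta_{j+1}/(j+1))\|f\|^2$. Since $\|f\|^2=\langle h,\Up f\rangle\le\|h\|\|\Up f\|$, the claim follows.

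Finally, $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, so
\[
\log\beta_j\ge-(\kappa-1)\log\frac k{k-j}-\frac{(\kappa-1)^2}{k-j}\ge-(\kappa-1)\log\frac{2k}{k-j}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:invert}
Let $\ell\ge1$ and $4\ell\le u\le k/4$. Every $P\in\Pi_\ell$ at level $2u$ can be written as $P=\Up^u\phi$, with $\phi\in H_u$ and $\|\phi\|\le4^\ell\|P\|$.
\end{lem}
\begin{proof}
Assume $P\ne0$. Write $P=\Up^{2u-\ell}\psi_\ell$ and $\psi_i=\Up^{i-\ell}\psi_\ell$. Set $x_\ell=1$, and $x_i=1-\|\psi_i\|^2/\|\psi_{i-1}\|^2$ for $\ell<i\le2u$.

We have $\|\Dn\psi_i\|^2\ge(1-x_i)\|\psi_i\|^2$. This is trivial for $i=\ell$, and otherwise follows from $\|\psi_i\|^2=\langle\Dn\psi_i,\psi_{i-1}\rangle$ and the Cauchy--Schwarz inequality. Now \eqref{eq:up} shows that $i(k-i+1)x_i$ is nonincreasing, so $x_i\le2\ell/i$. For $i>u$ this is at most $1/2$. Therefore
\[
\frac{\|P\|^2}{\|\psi_u\|^2}=\prod_{i=u+1}^{2u}(1-x_i)\ge\exp\Big(-\sum_{i=u+1}^{2u}\frac{4\ell}i\Big)\ge16^{-\ell}.
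\]
Take $\phi=\psi_u$.
\end{proof}

\subsubsection*{Step II: Higher differences of conditional expectations}

For a function $f$ on faces, and disjoint sets $I,W$ whose union is a face, define
\[
\nabla_If(W)=\sum_{A\subseteq I}(-1)^{|I|-|A|}f(W\cup A).
\]
For a monomial $f=\one\{A\subseteq\cdot\}$,
\begin{equation}\label{eq:monomial}
\nabla_If(W)=\one\{I\subseteq A\}\,\one\{A\setminus I\subseteq W\}.
\end{equation}

\begin{lem}\label{lem:poincare}
Let $k\ge4\kappa$ and $1\le\ell\le j\le k/2$. Suppose that
\begin{equation}\label{eq:center}
\E[\nabla_If(Y_j\setminus I)\mid I\subseteq Y_j]=0\qquad\text{for all faces $I$ with }|I|<\ell.
\end{equation}
Then $\E f(Y_j)^2\le B^\ell\,\ell!\;\E\sum_{I\subseteq Y_j,\,|I|=\ell}\nabla_If(Y_j\setminus I)^2$.
\end{lem}
\begin{proof}
For any function $f$ on faces, Lemma~\ref{lem:contract} with $r=0$ gives the Poincar\'e inequality
\[
\Var f(Y_j)\le Bj\,\E\Var(f(Y_j)\mid Y_{j-1})\le B\,\E\sum_{e\in Y_j}\big(f(Y_j)-f(Y_j\setminus\{e\})\big)^2.
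\]
Let $V_i=\E\sum_{I\subseteq Y_j,|I|=i}\nabla_If(Y_j\setminus I)^2$, and fix a face $I$ of size $i<\ell$. Given $I\subseteq Y_j$, the set $Y_j\setminus I$ is distributed as level $j-i$ of $\mu_I$. This level is at most half the rank $k-i$, and it falls short of the rank by $k-j\ge2\kappa$. So the same Poincar\'e inequality applies to $\nabla_If$, which is centered by \eqref{eq:center}. Multiplying by $\P(I\subseteq Y_j)$ and summing over $I$ gives $V_i\le B(i+1)V_{i+1}$. Iterate.
\end{proof}

From now on $g(Y)=\E[F(X)\mid Y\subseteq X]$ with $|F|\le1$. In the link of $Z$, the function $g(Z\cup\cdot)$ has the same form.

\begin{lem}\label{lem:diff}
Let $k\ge4\kappa$, $j=\lfloor k/2\rfloor$ and $1\le\ell\le j$. Then $\E[\nabla_{Y_\ell}g(\emptyset)^2]\le B^\ell\,\ell!\big/\binom j\ell$.
\end{lem}
\begin{proof}
Define $T\in H_\ell$ by $T(I)=\nabla_Ig(\emptyset)$. Let $\pi(A)=\P(A\subseteq Y_j)$, and consider the polynomial
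\[
\Phi(W)=\sum_I\P(Y_\ell=I)\,T(I)\sum_{A\subseteq I}(-1)^{\ell-|A|}\frac{\one\{A\subseteq W\}}{\pi(A)},
\]
where $I$ ranges over faces of size $\ell$. The probability $\P(A\subseteq Y_j\mid X)$ is constant on $\{A\subseteq X\}$, so $\E[F(X)\mid A\subseteq Y_j]=g(A)$. It follows that
\[
\E[F(X)\Phi(Y_j)]=\|T\|^2.
\]

For a face $G$, \eqref{eq:monomial} gives
\[
\E[\nabla_G\Phi(Y_j\setminus G)\mid G\subseteq Y_j]=\frac1{\pi(G)}\sum_{I\supseteq G}\P(Y_\ell=I)\,T(I)\sum_{G\subseteq A\subseteq I}(-1)^{\ell-|A|}.
\]
If $|G|<\ell$, the inner sum vanishes, so $\Phi$ satisfies \eqref{eq:center}. If $|G|=\ell$, then $\nabla_G\Phi$ is the constant $\P(Y_\ell=G)T(G)/\pi(G)=T(G)/\binom j\ell$. Lemma~\ref{lem:poincare} now yields
\[
\|T\|^4\le\E\Phi(Y_j)^2\le B^\ell\,\ell!\,\|T\|^2\Big/\binom j\ell.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:local}
Let $k\ge8\kappa$ and $1\le\ell\le s\le k/4$. Then $\dist(g,\Pi_\ell)^2\le(3B^2\ell^2s/k)^\ell$ in $H_s$.
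\end{lem}
\begin{proof}
There is a polynomial $P=\sum_{|A|<\ell}c_A\one\{A\subseteq\cdot\}$ such that $g-P$ satisfies \eqref{eq:center} at level $s$. Indeed, by \eqref{eq:monomial}, the equation for $I$ involves $c_I$ with coefficient one, and otherwise only those $c_A$ with $A\supsetneq I$. We solve these equations in order of decreasing $|I|$.

The differences of $P$ of order $\ell$ vanish. So by Lemma~\ref{lem:poincare} and exchangeability,
\[
\|g-P\|^2\le B^\ell\,\ell!\binom s\ell\,\E\big[\nabla_{Y_s\setminus Y_{s-\ell}}\,g(Y_{s-\ell})^2\big].
\]
Apply Lemma~\ref{lem:diff} in the link of $Y_{s-\ell}$. Its rank $k'=k-s+\ell$ is at least $4\kappa$, and $j'=\lfloor k'/2\rfloor\ge k/3\ge s$. Hence
\[
\|g-P\|^2\le B^{2\ell}(\ell!)^2\binom s\ell\Big/\binom{j'}\ell\le\big(B^2\ell^2s/j'\big)^\ell\le(3B^2\ell^2s/k)^\ell.\qedhere
\]
\end{proof}

\subsubsection*{Step III: From local to global approximation}

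Let $m=k-j$. We may assume $r<j$, since otherwise $\Pi_r=H_j$. The hypothesis on $r$ then implies $m>8\cdot32^\kappa\ell^3\ge256B^2\ell^3$, and in particular $m\ge8\kappa$. Set
\[
u=\Big\lfloor\frac m{24B^2\ell^2}\Big\rfloor,\qquad\text{so that}\qquad u\ge10\ell\quad\text{and}\quad u\ge\frac m{48B^2\ell^2}.
\]
If $j<2u$, then Lemma~\ref{lem:local} with $s=j$ already gives squared distance at most $4^{-\ell}$. Assume therefore that $j\ge2u$.

Condition on $Z=Y_{j-2u}$, whose link has rank $m+2u$. At level $2u$ of this link, let $P_Z$ be the orthogonal projection of $g(Z\cup\cdot)$ onto $\Pi_\ell$. Then $\|P_Z\|\le1$, and Lemma~\ref{lem:local} gives $\|g(Z\cup\cdot)-P_Z\|\le2^{-\ell}$. By Lemma~\ref{lem:invert}, $P_Z=\Up^u\phi_Z$ with $\|\phi_Z\|\le4^\ell$. The random variable $\Psi=\phi_Z(Y_{j-u}\setminus Z)$ depends only on $e_1,\dots,e_{j-u}$, and
\[
\E\Psi^2\le16^\ell,\qquad\E[\Psi\mid Z,Y_j]=P_Z(Y_j\setminus Z).
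\]

Let $h\in H_j$ be a unit vector orthogonal to $\Pi_r$. Then
\[
\langle h,g\rangle\le2^{-\ell}+\E[h(Y_j)\Psi]=2^{-\ell}+\E[(\Dn^uh)(Y_{j-u})\,\Psi]\le2^{-\ell}+4^\ell\|\Dn^uh\|.
\]
Applying Lemma~\ref{lem:contract} $u$ times, and inserting the bounds on $u$ and $r$, we obtain
\[
\|\Dn^uh\|\le\exp\Big(-\frac{ur}{2k}\Big(\frac m{2k}\Big)^{\kappa-1}\Big)\le e^{-8\ell/3}\le8^{-\ell}.
\]
Taking the supremum over $h$ gives $\dist(g,\Pi_r)\le2^{1-\ell}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
\label{proof:upper}

\subsubsection*{Step I: A bound for general parameters}

Given $Y_j=Y$, the next element has law $m_j(e\mid Y)=g_e(Y)/(d-j)$ on $E\setminus Y$. Let $\Delta_j$ be the expectation of $\KL(m_j(\cdot\mid Y_j)\|\hat m_j(\cdot\mid Y_j))$ over the training data and an independent $Y_j$. By \eqref{eq:KL}, data processing and the chain rule,
\begin{equation}\label{eq:chain}
\E[\ESE]\le\sum_{j=0}^{d-1}\P(J>j)\,\Delta_j.
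\end{equation}

Consider a fitted level, and put $\gamma=2^{-\ell}$. We use \cite[Theorem 11.3]{GKKW02}. For responses in $[0,1]$ and any design distribution, it states that truncated least squares over a linear space of dimension $N$ has expected squared $L^2$ error at most $CN(1+\log n)/n$ plus eight times the squared approximation error. Clipping to $[0,1]$ does not increase this error. Here $N\le(Sd+1)^r$, and the squared approximation error is at most $4\gamma^2$, by Theorem~\ref{thm:degree} or because $r=d$. Thus
\begin{equation}\label{eq:n}
n\ge16^\ell(Sd+1)^{2r}\quad\Longrightarrow\quad\E(\hat g_{j,e}-g_e)^2\le C\gamma^2.
\end{equation}
Write $\varphi(a,b)=a\log(a/b)-a+b$, so that $\varphi(a,b)\le(a-b)^2/b$. Applying $\log z\le z-1$ to the normalizing constant of $\hat m_j$ gives
\[
\Delta_j\le\frac1{d-j}\,\E\sum_{e\notin Y_j}\varphi(g_e,\hat g_{j,e}+\gamma)\le\frac{C\gamma Sd}{d-j}\le\frac{C\gamma S}\tau .
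\]

On the remaining levels $m_j\le1/(d-j)$ and $\hat m_j\ge1/(Sd)$, so $\Delta_j\le\log(Sd/(d-j))$. The sum of these bounds over $1\le d-j<\tau d$ is at most $\tau d\log(eS/\tau)$. Under the condition in \eqref{eq:n}, we conclude that
\begin{equation}\label{eq:general}
\E[\ESE]\le\frac{C\,2^{-\ell}Sd}\tau+\tau d\log\Big(\frac{eS}\tau\Big)\,\P\big(\Bin(d,\delta')<\tau d\big),
\end{equation}
and the last term can be omitted if $\tau\le1/d$.

For the explicit scores of Remark~\ref{rem:compute}, note that
\[
\int_\delta^\infty\frac{\P(\Bin(d,e^{-t})=j)}{e^t-1}\,dt=\frac{\P(J>j)}{d-j}.
\]
Level $j$ therefore contributes this weight times the expected sum of $\varphi$ over the pairs $e$ at masked positions. On fitted levels that sum was bounded above. On the other levels it is at most $(d-j)\log S$. So \eqref{eq:general} holds for these scores too.

\subsubsection*{Step II: Choice of parameters}

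Let $\tau_0=\epsilon/(20dL)$. For all $\tau\ge\tau_0$, the first term of \eqref{eq:general} is at most $\epsilon/2$ if $\ell=\lceil CL\rceil$. In settings (i) and (ii) of Section~\ref{sec:classes} we have $\delta'\ge\delta/3$. There are three cases.
\begin{enumerate}
\item If $\delta/6\le\tau_0$, or in setting (iii), take $\tau=\tau_0$. Since $\log(eS/\tau_0)\le5L$, the second term is at most $\epsilon/4$.
\item Otherwise, if $\delta d\ge48L$, take $\tau=\delta/6$. By the Chernoff bound, the second term is at most $Sd\,e^{-\delta d/24}\le\epsilon/2$.
\item Otherwise take $\tau=1/d$ and $\ell=\lceil C(L+\log d)\rceil$. The first term is at most $\epsilon$, the second is absent, and $r=d<48L/\delta$.
\end{enumerate}
In each case, the sample size assumed in the theorem satisfies \eqref{eq:n}. \qed

\subsection{Proof of Theorem \ref{thm:lowerLC}}
\label{proof:lowerLC}

\subsubsection*{Step I: Reduction to the Bayes KL risk}

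Put a finitely supported prior on the class, and let $\bar p$ be the posterior mean of $p_0$. The part of the loss that depends on $s=s_t(y,x)$ has posterior expectation proportional to $\bar p_t(x)s-\bar p_t(y)\log s$. This is minimized by the score of $\bar p_t$. Hence \eqref{eq:KL} gives
\begin{equation}\label{eq:bayes}
\mathcal R_n(\mathcal C,\delta)\ge\E\,\KL(p_\delta\|\bar p_\delta).
\end{equation}
Our targets are products over disjoint blocks of tokens, with independent parameters in different blocks and constant values on any leftover tokens. Then $\bar p$ is also a product, and the right side of \eqref{eq:bayes} is a sum over blocks.

In each block, the parameter is a uniform sign vector $\sigma$, and the law has density at most $2$ with respect to a fixed reference law. The mutual information between $\sigma$ and the data is therefore at most $n\log2$. For any vector $a$ computed from the data with $\|a\|_2\le R$, the Donsker--Varadhan inequality and Hoeffding's lemma give, as in \cite{RZ16},
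\begin{equation}\label{eq:info}
\E\langle\sigma,a\rangle\le R\sqrt{2n\log2}.
\end{equation}

\subsubsection*{Step II: A log-concave family indexed by hyperplanes}

Fix $v_1,\dots,v_{2k}\in\F_2^k$. For $A\subseteq[2k]$, let $A^\perp=\{w\in\F_2^k:\langle w,v_i\rangle=0\text{ for all }i\in A\}$. For $\theta:\F_2^k\to[0,1]$, define
\[
\omega_\theta(A)=\frac1{|A^\perp|}\Big(1-\frac14\avg_{A^\perp}\theta\Big).
\]
Let $\mu_\theta$ be the distribution on $k$-subsets of $[2k]$ proportional to $\omega_\theta$.

\begin{lem}
For every choice of the vectors and of $\theta$, the generating polynomial of $\mu_\theta$ is Lorentzian.
\end{lem}
\begin{proof}
We check (L1). Fix $Z$ of size $k-2$, and let $W=Z^\perp$. For $i\notin Z$, let $\lambda_i$ be the restriction of $\langle\cdot,v_i\rangle$ to $W$. Put $a_i=|W|/|\ker\lambda_i|\in\{1,2\}$ and $\phi_i=a_i\one_{\ker\lambda_i}$. Define two matrices, including their diagonals, by
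\[
G_{ij}=\frac{a_ia_j}{|W|}\Big(1-\frac14\avg_W(\theta\phi_i\phi_j)\Big),\qquad\Omega_{ij}=\omega_\theta(Z\cup\{i,j\}).
\]
Since $\theta\ge0$, the matrix $G$ is $aa^\top/|W|$ minus a Gram matrix.

Distinct nonzero functionals over $\F_2$ are linearly independent. So unless $\lambda_i=\lambda_j\ne0$, the space $(Z\cup\{i,j\})^\perp$ has size $|W|/(a_ia_j)$, and then $G_{ij}=\Omega_{ij}$. If $\lambda_i=\lambda_j=\lambda\ne0$, put $t_\lambda=\avg_{\ker\lambda}\theta$. In this case
\[
G_{ij}-\Omega_{ij}=\frac4{|W|}\Big(1-\frac{t_\lambda}2\Big)-\frac2{|W|}\Big(1-\frac{t_\lambda}4\Big)=\frac{2-3t_\lambda/2}{|W|}>0.
\]
Thus $G-\Omega$ is a sum of positive multiples of all-ones principal blocks, and so is positive semidefinite. The matrix in (L1) is $\Omega-\mathrm{diag}(\Omega)\preceq\Omega\preceq G\preceq aa^\top/|W|$. It therefore has at most one positive eigenvalue.
\end{proof}

By (L2), any product of $\lfloor d/(2k)\rfloor$ such distributions, padded with zeros, belongs to $\LC$.

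\subsubsection*{Step III: Choice of the vectors}

For large $k$, we can choose the vectors so that
\begin{enumerate}
\item[(a)] every $w\ne0$ satisfies $\langle w,v_i\rangle=1$ for at least $k/10$ indices $i$;
\item[(b)] at least one eighth of the $k$-subsets $A$ have $|A^\perp|=2$.
\end{enumerate}
To see this, draw the vectors independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $2^ke^{-0.81k}\le1/8$. For a fixed $A$, its first $k-1$ vectors are independent with probability $\prod_{i=2}^k(1-2^{-i})\ge1/2$. The last one then lies in their span with probability $1/2$. So the fraction in (b), multiplied by the indicator of (a), has expectation at least $1/4-1/8$.

Let $\mu_0$ correspond to $\theta\equiv0$, and put $\pi_w=\mu_0(A^\perp=\{0,w\})$ for $w\ne0$. By (b), the average of $\omega_0$ over $k$-subsets lies in $[1/16,1]$. By (a), a uniform $k$-subset has $w\in A^\perp$ with probability at most $2^{-k/10}$. Consequently
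\begin{equation}\label{eq:pi}
\sum_{w\ne0}\pi_w\ge\frac1{16},\qquad\|\pi\|_2^2\le\max_w\pi_w\le8\cdot2^{-k/10}.
\end{equation}

\subsubsection*{Step IV: The risk in one block}

Let $\theta(0)=0$ and $\theta(w)=(1-\sigma_w)/2$ for $w\ne0$, with independent uniform signs $\sigma_w$. Then
\[
\mu_\theta(A)=z_\theta^{-1}\mu_0(A)\Big(1-\frac14\avg_{A^\perp}\theta\Big),\qquad z_\theta\in[3/4,1].
\]
In particular, $\mu_\theta$ and its posterior mean $\bar\mu$ are both at most $\frac43\mu_0$.

Consider the test function $\psi(A)=\sum_{w\ne0}\sigma_w\one\{A^\perp=\{0,w\}\}$, which is bounded by one. We have
\[
\mu_\theta(\psi)=\frac1{z_\theta}\sum_{w\ne0}\pi_w\Big(\frac1{16}+\frac{15}{16}\sigma_w\Big),\qquad\text{so}\qquad\E\mu_\theta(\psi)\ge\frac1{256}-\frac43\|\pi\|_2 .
\]
On the other hand, \eqref{eq:info} gives $\E\bar\mu(\psi)\le\frac43\|\pi\|_2\sqrt{2n\log2}$. By \eqref{eq:pi} and $n\le2^{k/20}$, both error terms are $O(2^{-k/40})$. For $k\ge k_0$ we obtain
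\begin{equation}\label{eq:TV}
\E\,\TV(\mu_\theta,\bar\mu)\ge2^{-10}.
\end{equation}

By time $\delta$, the forward chain alters the block with probability at most $2k\delta$. So noise lowers the distance in \eqref{eq:TV} by at most $4k\delta\le2^{-11}$. By Pinsker's and Jensen's inequalities, each block contributes at least $2^{-21}$ to \eqref{eq:bayes}. There are $\lfloor d/(2k)\rfloor\ge d/(4k)$ blocks, and the theorem follows. \qed

\medskip
The statement about total variation in the introduction follows from \eqref{eq:TV} with $k=\lfloor d/2\rfloor$. Indeed, by the triangle inequality and convexity, $\E\,\TV(\mu_\theta,\bar\mu)\le2\,\E\,\TV(\mu_\theta,\hat\mu)$ for every estimator $\hat\mu$.

\subsection{Proof of Theorem \ref{thm:lowerSI}}
\label{proof:lowerSI}

We again use \eqref{eq:bayes} and \eqref{eq:info}. Let $M=\binom mr$, and for independent uniform signs $\sigma_I$ define
\[
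P(u)=M^{-1/2}\sum_{I\subseteq[m],\,|I|=r}\sigma_I\prod_{i\in I}u_i .
\]
Draw $(u,v)\in\{\pm1\}^{m+1}$ with density $1+\alpha v\,\mathrm{sign}P(u)$ relative to the uniform law $\nu$. Identify $\pm1$ with two symbols of $[S]$, and form a block by writing each of these $m+1$ bits $b$ times.

This block lies in $\SI(\kappa)$. Under $\nu$ and any conditioning on tokens, the defining inequality holds with constant $b$, by independence and the Cauchy--Schwarz inequality. The conditional density has a ratio of maximum to minimum of at most $(1+\alpha)/(1-\alpha)=\kappa/b$. Comparing variances on both sides of the inequality gives the constant $\kappa$. Products of such blocks have the same constant.

The posterior mean has density $1+\alpha v\bar F(u)$ with $|\bar F|\le1$. The Fourier coefficients of $\bar F$ have Euclidean norm at most one, so \eqref{eq:info} gives $\E\langle\bar F,P\rangle_\nu\le\sqrt{2n\log2/M}\le0.27$. For each $u$ we have $\E P(u)^2=1$ and $\E P(u)^4\le3$, so $\E|P(u)|\ge1/\sqrt3$. Hence
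\[
\Gamma=\langle\mathrm{sign}P-\bar F,P\rangle_\nu\qquad\text{satisfies}\qquad\E\Gamma\ge0.3 .
\]

Let $\nu_\delta$ be the noised reference law of a block. The block laws $p_\delta$ and $\bar p_\delta$ have densities at most $2$ with respect to $\nu_\delta$. Thus, for any function $\psi$,
\[
\KL(p_\delta\|\bar p_\delta)\ge\sum_x\big(\sqrt{p_\delta(x)}-\sqrt{\bar p_\delta(x)}\big)^2\ge\frac{\big(p_\delta(\psi)-\bar p_\delta(\psi)\big)^2}{8\,\nu_\delta(\psi^2)}.
\]
We take $\psi=\tilde vP(\tilde u)$, where the decoded bits $\tilde u_i,\tilde v\in\{-1,0,1\}$ are defined as follows.
\begin{itemize}
\item Under masking diffusion, a bit is decoded from any unmasked copy, and is set to zero if there is none. It survives with probability $\rho=1-(1-e^{-\delta})^b\ge e^{-2\delta^b}$. The difference of means is $\alpha\rho^{r+1}\Gamma$, and $\nu_\delta(\psi^2)=\rho^{r+1}$.
\item Under uniform diffusion, a bit is read from its single copy, and is set to zero if the symbol is not $\pm1$. The difference of means is $\alpha e^{-(r+1)\delta}\Gamma$, and $\nu_\delta(\psi^2)\le1$.
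\end{itemize}
In both cases the expected divergence of one block is at least $\frac{0.09}8\alpha^2\exp(-2(r+1)\delta^b)$. Summing over the $\lfloor d/(b(m+1))\rfloor$ blocks proves the theorem. \qed

\end{document}
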